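# Translating Horn Representations with Extremal Witnesses: A Short Proof of Khardon's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A Horn theory can be represented by clauses or by characteristic models. Khardon (1995) proved that translating in either direction is equivalent, under output polynomial Turing reductions, to deciding whether a given set of models contains all the characteristic models of a given Horn expression. His translation from models to clauses relies on the learning algorithm of Angluin, Frazier, and Pitt.

We give a short, self-contained proof of the full theorem, for arbitrary Horn expressions, that uses no learning theory. Call a model of the expression a witness if it is not an intersection of the given models. A maximal witness is a missing characteristic model, and a minimal witness is the body of a missing clause. The main observation is that searching for a smaller witness takes only a direct check and one more instance of the same problem.

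## 1. Introduction

A Horn theory can be stored as a list of clauses, or as the list of its *characteristic models*, from which all its models are obtained by intersection (Dechter & Pearl, 1992; Kautz, Kearns, & Selman, 1995). Either list can be exponentially longer than the other. A translation is therefore considered efficient if its time is polynomial in the input and the output together. The translation from clauses to models is called CCM, and the reverse translation is called SID.

Khardon (1995, Theorem 6) proved that both translations are equivalent to the problem CMI of deciding whether a list of models includes all the characteristic ones. They are also equivalent to its variant CMIC, which must exhibit a missing characteristic model. The theorem remains in use: Babin (2026) recently proved that CMI is co-NP-complete, and applied the theorem to obtain lower bounds for both translations.

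One step in Khardon's proof is much deeper than the others. To solve SID, he simulates the algorithm of Angluin, Frazier, and Pitt (1992) for learning Horn expressions from membership and equivalence queries, and imports its analysis. That algorithm must cope with arbitrary counterexamples. It keeps an ordered list of negative examples, refines earlier entries, and repairs wrong guesses about the heads of clauses.

We show that none of this is needed. A subroutine for CMIC can be made to produce a *minimal* counterexample, and then it suffices to keep adding clauses until no counterexample remains.

### 1.1 An Example

We write an assignment as the set of its true variables. Over the variables $a,b,c,d$, consider

$$W=(a\to b)(a\to c).$$

Its ten models are $abc$, $abcd$, and the eight subsets of $bcd$. Its characteristic models are

$$char(W)=\{abcd,\ abc,\ bcd,\ bd,\ cd\}.$$

Suppose first that we know $W$, but $bd$ is missing from our list of models. Four models of $W$ are then not intersections of listed models: $\emptyset$, $b$, $d$, and $bd$. The largest is the missing model.

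Suppose next that we know $char(W)$, but have found no clauses yet. Six assignments satisfy our empty expression without being intersections of listed models: $a$, $ab$, $ac$, $ad$, $abd$, and $acd$. The smallest is the body of the two missing clauses. Minimality matters here: the assignment $abd$ would give only the clause $abd\to c$, which excludes no other assignment.

### 1.2 Overview of the Paper

The proof follows the example. We call the unexplained models *witnesses*. We solve CCM by repeatedly finding a maximal witness, and SID by repeatedly finding a minimal one.

Maximal witnesses are found by setting variables to 1, which turns an instance of CMI into another instance. Khardon points out that the same substitution fails for the value 0, and this is the apparent obstacle to finding minimal witnesses. Lemma 3 avoids it. Given a witness $X$, we intersect $X$ with each listed model. Either one of these intersections is a smaller witness, or, together with $X$, they form an instance whose witnesses are exactly the smaller ones.

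Several ingredients are due to others.

- Lemmas 1, 2, and 5 are Khardon's elementary reductions, which we prove again for completeness.
- Building an expression from minimal counterexamples is the idea behind the canonical basis of Guigues and Duquenne (1986) and Ganter's (1984) algorithm for it. The count in Lemma 4 is a form of the standard argument that this basis is minimum. Intersecting two counterexamples is also central to Angluin et al. (1992).
- The witnesses that pass the intersection test of Lemma 3 are known as quasi-closed sets. The test, and the fact that such a set can be adjoined to a closure system without creating further intersections, are known in formal concept analysis (Kuznetsov & Obiedkov, 2008; Rudolph, 2007).

Our contribution is to use that last fact to turn the search for a smaller witness into an instance of CMIC. We have not found this step in the literature. The later treatments we know of cite Khardon's theorem without reproving it (Defrain, Ohana, & Vilmin, 2025; Babin, 2026).

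Babin's result offers another route to the theorem, since it lets a subroutine for CMI perform any NP search. That route requires a reduction from 3-UNSAT and a classification of the characteristic models of the resulting expression, and it still needs a bound such as that of Lemma 4. Our proof uses neither this result nor any other outside theorem.

Section 2 gives the definitions and basic facts, Section 3 proves the theorem, and Section 4 concludes.

## 2. Preliminaries

Let $V$ be a set of $n$ variables. An *assignment* is a subset of $V$. A *Horn clause* has the form $A\to v$, with *body* $A\subseteq V$ and *head* $v\in V\cup\{\bot\}$. The symbol $\bot$ belongs to no assignment, and serves as the head of a clause with no positive literal. An assignment $X$ *falsifies* $A\to v$ if $A\subseteq X$ and $v\notin X$.

A *Horn expression* $H$ is a conjunction of Horn clauses, possibly empty. We write $|H|$ for its number of clauses and $models(H)$ for its set of models. This set is closed under intersection: if $X\cap Y$ falsifies $A\to v$, then both sets contain $A$ and one of them omits $v$.

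### 2.1 Characteristic Models and Witnesses

For a set $G$ of assignments, $closure(G)$ consists of the intersections of nonempty subsets of $G$. We call $G$ *non-redundant* if no $g\in G$ lies in $closure(G\setminus\{g\})$. The set $char(H)$ consists of the models of $H$ that are not intersections of other models of $H$. It is non-redundant by definition.

For an assignment $X$, define

$$rules_G(X)=\{\,X\to v \;:\; v\in (V\cup\{\bot\})\setminus X,\text{ and every } g\in G \text{ satisfies } X\to v\,\}.$$

This set has at most $n+1$ clauses and is computable in polynomial time. It is empty exactly when some member of $G$ contains $X$, and each variable outside $X$ is omitted by some member containing $X$. That is,

$$X\in closure(G)\iff rules_G(X)=\emptyset. \tag{1}$$

A pair $(H,G)$ is *legal* if $G\subseteq models(H)$, in which case $closure(G)\subseteq models(H)$. A *witness* for a legal pair is a member of $models(H)\setminus closure(G)$. By (1), witnesses can be recognized in polynomial time. The words maximal and minimal always refer to inclusion.

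**Claim 1** *Let $(H,G)$ be legal. Every member of $char(H)\setminus G$ is a witness, and every maximal witness belongs to $char(H)\setminus G$. Hence $char(H)\subseteq G$ if and only if $models(H)=closure(G)$.*

**Proof:** A member of $char(H)\setminus G$ is not an intersection of members of $G$, since these are other models of $H$. Conversely, let $X$ be a maximal witness. All models strictly containing $X$ lie in $closure(G)$, and so does any intersection of them. Since $X\notin closure(G)$, it follows that $X\in char(H)\setminus G$. ∎

**Claim 2** *Let $\Gamma$ be non-redundant. A Horn expression $T$ satisfies $char(T)=\Gamma$ if and only if $models(T)=closure(\Gamma)$. Such an expression exists.*

**Proof:** Claim 1 applied to $(T,char(T))$ gives $models(T)=closure(char(T))$, which proves one direction. Now assume $models(T)=closure(\Gamma)$. Claim 1 gives $char(T)\subseteq\Gamma$. Any further member of $\Gamma$ would be an intersection of members of $char(T)$, contrary to non-redundancy.

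For existence, take the conjunction of all the sets $rules_\Gamma(X)$. It holds on $\Gamma$, hence on $closure(\Gamma)$, and by (1) it excludes every other assignment. ∎

### 2.2 The Computational Problems

**CCM** (Computing Characteristic Models)
Input: a Horn expression $H$.
Output: $char(H)$.

**SID** (Structure Identification)
Input: a non-redundant set $\Gamma$ of assignments. (For any other set there is no solution.)
Output: a Horn expression $H$ with $char(H)=\Gamma$.

**CMI** (Characteristic Models Identification)
Input: a legal pair $(H,G)$.
Output: Yes if $char(H)\subseteq G$, and No otherwise.

**CMIC** (CMI with Counterexample)
Input: a legal pair $(H,G)$.
Output: Yes if $char(H)\subseteq G$, and otherwise No together with a member of $char(H)\setminus G$.

By Claim 1, CMI answers Yes exactly when there is no witness, and CMIC returns a witness whenever there is one.

### 2.3 Algorithms and Reductions

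We use Khardon's definitions. An algorithm is *output polynomial* if its time is polynomial in $n$, the input size, and the size of the shortest permissible output. For CMI and CMIC this is ordinary polynomial time.

A problem P is *polynomially reducible* to Q, written $\mathrm P\le\mathrm Q$, if P has an output polynomial algorithm when given an output polynomial subroutine for Q and a polynomial bound on the running time of that subroutine. We may take the bound to be nondecreasing in each argument. Each reduction below comes with an explicit time bound, so the reductions compose.

## 3. From Deciding to Translating and Back

**Theorem 1 (Khardon, 1995)** *CCM, SID, CMI, and CMIC are polynomially reducible to one another.*

**Proof:** Lemma 1 gives CMIC $\le$ CMI. Lemmas 2 and 4 give CCM $\le$ CMIC and SID $\le$ CMIC. Thus all four problems reduce to CMI. Lemma 5 reduces CMI to each of the other three. ∎

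We begin with maximal witnesses.

**Lemma 1** *CMIC $\le$ CMI.*

**Proof:** Let $(H,G)$ be the input. For $U\subseteq V$, consider the legal pair

$$H^U=H\wedge\bigwedge_{u\in U}(\emptyset\to u),\qquad G^U=\{g\in G: U\subseteq g\}.$$

An intersection contains $U$ exactly when all its factors do. So the witnesses for $(H^U,G^U)$ are the witnesses for $(H,G)$ that contain $U$, and one call to CMI tells whether there is one.

Start with $U=\emptyset$, and answer Yes if there is no witness. Otherwise scan the variables once, adding $v$ to $U$ whenever some witness contains $U\cup\{v\}$. At the end, some witness contains $U$, and no witness contains $U$ together with a rejected variable. Hence $U$ is a maximal witness. By Claim 1 we may return it. ∎

**Lemma 2** *CCM $\le$ CMIC.*

**Proof:** Start with $G=\emptyset$. While CMIC on $(H,G)$ returns a model, add that model to $G$. After $|char(H)|+1$ calls we stop with $G=char(H)$. ∎

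We turn to minimal witnesses. The next lemma is the key step.

**Lemma 3** *Let $X$ be a witness for a legal pair $(H,G)$. In polynomial time, and with at most one call to CMIC, we can find a witness strictly contained in $X$ or determine that there is none.*

**Proof:** The sets $X\cap g$, for $g\in G$, are models of $H$. If one of them is a witness other than $X$, return it. Otherwise each of them equals $X$ or lies in $closure(G)$. In that case let

$$H_X=H\wedge\bigwedge_{v\in V\setminus X}(\{v\}\to\bot),\qquad G_X=\{X\}\cup\{X\cap g: g\in G\}.$$

The models of $H_X$ are the models of $H$ contained in $X$, so this pair is legal. Moreover,

$$closure(G_X)=\{X\}\cup\{Y\in closure(G): Y\subseteq X\}. \tag{2}$$

Indeed, the right side contains $G_X$ and is closed under intersection, so it contains the left side. Conversely, $X\in G_X$, and if $Y=g_1\cap\dots\cap g_k\subseteq X$ with each $g_i\in G$, then $Y=(X\cap g_1)\cap\dots\cap(X\cap g_k)$.

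By (2), the witnesses for $(H_X,G_X)$ are exactly the witnesses for $(H,G)$ strictly contained in $X$. Call CMIC on $(H_X,G_X)$. ∎

**Lemma 4** *SID $\le$ CMIC.*

**Proof:** Given $\Gamma$, start with the empty expression $H$ and repeat the following round.

1. Call CMIC on $(H,\Gamma)$. If it answers Yes, output $H$ and stop.
2. Shrink the returned witness to a minimal witness $X$, by at most $n+1$ applications of Lemma 3.
3. Add the clauses $rules_\Gamma(X)$ to $H$.

Every added clause holds on $\Gamma$, so the pair $(H,\Gamma)$ stays legal. On termination $models(H)=closure(\Gamma)$, so the output is correct by Claim 2.

To count the rounds, let $T$ be any permissible output, so that $models(T)=closure(\Gamma)$. Each set chosen in step 2 lies outside $closure(\Gamma)$. We can therefore assign to it a clause of $T$ that it falsifies. We claim that the assigned clauses have distinct bodies.

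Suppose that $X$ is chosen before $Y$, and that their clauses have the same body $A$. Let $A\to v$ be the clause of $Y$. Then $A\subseteq X\cap Y$ and $v\notin Y$, so $X\cap Y$ falsifies this clause and lies outside $closure(\Gamma)$. Clauses are never removed, so both $X$ and $Y$ satisfy the expression from which the round of $X$ started. Hence $X\cap Y$ was a witness in that round, and the minimality of $X$ gives $X\subseteq Y$.

In particular $v\notin X$. Also $X\to v$ holds on $\Gamma$, because $A\to v$ does and $A\subseteq X$. So $X\to v$ was added in the round of $X$. But $Y$ falsifies it, and could not have been chosen later. This proves the claim.

Thus at most $|T|$ rounds reach step 2, and $H$ never has more than $(n+1)|T|$ clauses. Each round makes at most $n+2$ calls, each involving at most $|H|+n$ clauses and $|\Gamma|+1$ assignments. Taking $T$ to be a shortest permissible output gives the required time bound. ∎

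To see the algorithm at work, take $\Gamma=char(W)$ from Section 1.1, and let $H$ be empty. Scanning the variables in alphabetical order, Lemma 1 returns the witness $abd$. Lemma 3 is then applied three times.

- For $X=abd$, the intersection $abd\cap abc=ab$ is a smaller witness.
- For $X=ab$, no intersection is a smaller witness. We call CMIC on $H_X=\overline c\wedge\overline d$ and $G_X=\{ab,b,\emptyset\}$, and it returns $a$.
- For $X=a$, we have $G_X=\{a,\emptyset\}$, and CMIC answers Yes. So $a$ is minimal.

Step 3 adds $a\to b$ and $a\to c$, and the next round outputs $W$.

It remains to recover the decision problem from the others.

**Lemma 5** *CMI is polynomially reducible to each of CMIC, CCM, and SID.*

**Proof:** Let $(H,G)$ be the input. For CMIC, discard the counterexample. For the other two problems, let $p$ bound the time of the subroutine in terms of $n$, the input size, and the output size.

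*CCM.* If the correct answer is Yes, then $|char(H)|\le|G|$. Run the subroutine on $H$ for $p(n,|H|,|G|)$ steps. If it has not stopped, answer No. Otherwise test whether its output is contained in $G$.

*SID.* Delete members of $G$ one at a time, as long as some member is an intersection of the remaining ones. This gives a non-redundant $\Gamma$ with $closure(\Gamma)=closure(G)$. If the correct answer is Yes, then by Claims 1 and 2, $H$ is a permissible output for $\Gamma$. Run the subroutine on $\Gamma$ for $p(n,|\Gamma|,|H|)$ steps, and answer No if it has not stopped. Otherwise it returns $T$ with $models(T)=closure(G)$, and the answer is Yes exactly when $H$ implies every clause $A\to v$ of $T$.

This last condition is tested by ordinary forward chaining. Starting from $A$, repeatedly add the head of a falsified clause of $H$. Every model of $H$ that contains $A$ must contain each added head. So either we reach $\bot$ and no such model exists, or we reach the least such model. The clause is implied exactly when we reach $\bot$ or that model contains $v$. ∎

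## 4. Conclusions

Both translations are instances of one procedure: find an extremal witness, and repair the representation that is incomplete. Restricting an instance to the sets above a given set yields maximal witnesses. Restricting it to the sets below a witness, after one round of intersections, yields minimal witnesses.

The proof of Lemma 4 also gives two further facts. First, the output has the fewest distinct bodies among all equivalent Horn expressions, since each round adds one body and is charged to a different body of an arbitrary $T$. This is the minimality property of the basis of Guigues and Duquenne (1986), which the learning algorithm is also known to attain (Arias & Balcázar, 2011). Second, no clause is ever withdrawn, and round $k$ takes time polynomial in $n$, $|\Gamma|$, and $k$, apart from the calls to the subroutine. Relative to an oracle for CMI, the translation into clauses is therefore incremental, as Khardon observed for the translation into models.
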